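# The Price of One Round for Sum Estimation under Personalized Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Private data often form a tight cluster at an unknown location. Sun, Dong, Qiu, Yi, and Cormode estimate the sum of such data under personalized local differential privacy in two rounds: one finds the cluster, and the other measures it. We ask what is lost if users report before the cluster is found. For any privacy parameters at most 1 whose total suffices to locate the cluster, we determine the optimal one-round error up to absolute constants. With $n$ users, a common zCDP parameter $\rho$, and a known diameter bound $\Delta$ in $d$ dimensions, it exceeds the two-round bound $\Delta\sqrt{nd/\rho}$ by a factor of $\Theta\big(\sqrt{\min\{d,\log(n\rho/d)\}}\big)$. For clusters of any symmetric convex shape, we determine the asymptotic high-privacy one-round error within a factor of $\sqrt2$. It is governed by an *inscribed* ellipsoid, whereas two rounds can use an *enclosing* one. In particular, for one-round protocols a Euclidean ball is as hard as the cube around it.

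## 1 Introduction

Sum estimation is a basic task in the local model of differential privacy (LDP). In the personalized version studied by Sun et al. [18], each of $n$ users $u\in\mathcal U$ holds a non-negative vector $x_u=\mathbf I(u)\in\mathbb R^d$ with Euclidean norm $|x_u|\le B$, and has a public privacy parameter $\Phi(u)$. The goal is to estimate $\mathrm{Sum}(\mathbf I)=\sum_u x_u$.

Since $B$ is usually a loose bound, they give two protocols whose errors depend on the data. The first depends on the radius $\max_u|x_u|$ and takes one round. The second depends on the diameter $\omega(\mathbf I)=\max_{u,u'}|x_u-x_{u'}|$, which can be far smaller, but it takes two rounds. Every user must come back after the analyzer has announced a center. In this paper, we ask how much this announcement is worth. To isolate it, we assume that a bound $\Delta\ge\omega(\mathbf I)$ is public, so only the location is unknown.

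**Example 1.1.** Let $d=1$ and $\Phi\equiv\rho\le1$. Each user can send a coarse report of $x_u$ together with a noisy report of $x_u$ modulo a constant multiple of $\Delta$. The analyzer finds a center from the former and uses it to unwrap the latter. The error is $O(\Delta\sqrt{n/\rho})$, as if the center had been announced. In $d$ dimensions, treating each coordinate this way gives $O(\Delta d\sqrt{n/\rho})$, while an announced center gives $O(\Delta\sqrt{nd/\rho})$. A random rotation permits a shorter modulus, which reduces the loss from $\sqrt d$ to about $\sqrt{\log n}$. □

One might expect a better encoding to remove this loss. We show that none does. Assume throughout that $0<\Phi(u)\le1$. Let $b(k)=e^{-k}$ for $0\le k<d$ and $b(d)=0$, and define

$$E_1(\Phi)=\min_{k_u\in\{0,\dots,d\}}\left(\sum_u b(k_u)+\sqrt{d\sum_u\frac{k_u}{\Phi(u)}}\right).\tag{1}$$

Sections 4 and 5 show that the optimal one-round error is $\Theta(\Delta E_1(\Phi))$, provided that $B\ge100d^{3/2}\Delta$ and $\sum_u\Phi(u)\ge Cd\ln(B/\Delta)$ for an absolute constant $C$. Two rounds achieve $O(\Delta E_2(\Phi))$, where

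$$E_2(\Phi)=\min_{T\subseteq\mathcal U}\left(|\mathcal U\setminus T|+\sqrt{d\sum_{u\in T}\frac1{\Phi(u)}}\right).\tag{2}$$

For $\Phi\equiv\rho$ we have $E_2\le\sqrt{nd/\rho}$, whereas

$$E_1=\Theta\left(\sqrt{\frac{nd}{\rho}\cdot\min\Big\{d,\ \ln\frac{n\rho}{d}\Big\}}\right).\tag{3}$$

Thus the gap *grows* with the number of users, until it reaches $\sqrt d$. It also depends on how the privacy parameters are distributed.

**Example 1.2.** Let $n\ge d$, $\Phi(u_j)=(j/n)^2$, and $m=\lceil(dn^2)^{1/3}\rceil$. Then $E_2=\Theta(m)$. In (1), choose $k_{u_j}=0$ for $j\le m$ and $k_{u_j}=\min\{d,\lceil2\ln(j/m)\rceil\}$ otherwise. Both terms are $O(m)$, so one round matches the two-round bound. The choice of $k_u$ amounts to giving more liberal users a longer modulus. □

In Section 6 we turn to clusters of arbitrary shape and obtain explicit constants. For a Euclidean ball, in the limit of many users with small privacy parameters, one round has at least $d/2$ times the mean squared error of two rounds.

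## 2 Related Work

Personalized differential privacy was studied in the central model by Jorgensen et al. [9]. Tight local bounds are known when users sample from a common distribution [2]. There, a conservative user can be ignored without bias, which is not the case for the sum of arbitrary inputs.

The diameter-dependent protocols of Huang et al. [8] and Sun et al. [18] are interactive, with error $\tilde O(\omega(\mathbf I)\sqrt{nd/\rho})$ under uniform privacy. Unlike ours, they need no bound on the diameter. We prove our own two-round benchmark (2) because logarithmic factors matter here.[^1]

Modular encoding is a known way to avoid announcing a center. Joseph et al. [10] use it for locally private estimation of a univariate Gaussian. Davies et al. [5] and Mayekar et al. [13] combine it with random rotations to save communication. Our protocols adapt these ideas, together with random Fourier features [16]. Our main contribution is the matching lower bounds.

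For scalar means under a one-bit constraint, Miao [14] and Lau and Scarlett [12] recently showed that interaction does not improve the rate, although it can improve constants [11]. Interaction is known to help in local learning problems [4]. The closest separation we know is that of Acharya et al. [1], who prove a logarithmic gap for *sparse* mean estimation. We know of no earlier lower bound showing that an unknown location alone costs a factor growing with the dimension.

For a known domain, Edmonds et al. [6] characterize one-round linear queries by factorization norms, which correspond to enclosing ellipsoids. Their result does not apply to our promise that the data lie in *some* translate of a set.

[^1]: Also, the personalized bound in Theorem 5.3 of [18] cannot be used as printed. At $s=0$ it gives $\tilde O(\omega(\mathbf I)\sqrt n)$ regardless of $\Phi$. Its Lemma A.3 bounds a sum of $m$ truncation errors by $\sqrt m$, rather than $m$, times the radius. The uniform bound quoted above is unaffected.

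## 3 Preliminaries

**Definition 3.1** (PLCDP [3, 18]). *A randomizer $\mathcal M$ is $\rho$-zCDP if $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\alpha\rho$ for all inputs $x,x'$ and all $\alpha>1$, where $D_\alpha$ is the Rényi divergence. A one-round protocol is $\Phi$-PLCDP if each user $u$ sends the output of a $\Phi(u)$-zCDP randomizer.*

Randomizers may differ between users and may depend on public coins. Privacy must hold for every value of the coins and for all inputs, clustered or not. Privacy parameters add under composition. Adding $\mathcal N(0,2/\rho)$ noise to each coordinate of a vector in the unit ball is $\rho$-zCDP [3].

Unless a probability is specified, *error* means root mean squared $\ell_2$ error. We write

$$F=\sum_u\Phi(u),\qquad V=\sum_u1/\Phi(u),$$

so $FV\ge n^2$. The extreme values of $\Phi$ are $\rho_{\min}$ and $\rho_{\max}$. The letter $C$ denotes absolute constants that may change between occurrences.

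Our lower bounds use the following lemma, whose first part is the van Trees inequality [7].

**Lemma 3.2.** *Let $\theta\in\mathbb R^d$ have a smooth density $\pi$, Gaussian or compactly supported, and let $c$ be independent of $\theta$. Given $(\theta,c)$, let the messages be independent, with densities $p_{u,\theta}$ that are smooth in $\theta$ and have mean-zero scores. Suppose*

$$J=\mathbb E|\nabla\ln\pi|^2+\sum_u\mathbb E|\nabla_\theta\ln p_{u,\theta}|^2<\infty.$$

*Then for any function $g$ of $c$ and the messages, any matrix $S$, and any $r>0$,*

$$\text{(a) }\ \mathbb E|S\theta-g|^2\ge(\operatorname{tr}S)^2/J,\qquad\text{(b) }\ \Pr[|\theta-g|<r]\le r\sqrt J/d.$$

*Proof.* The joint score has second moment $J$. Integration by parts in $\theta$ and Cauchy–Schwarz give $|\mathbb E\operatorname{div}G|\le(J\,\mathbb E|G|^2)^{1/2}$ for the following two fields. For (a), take $G=S\theta-g$. For (b), take $G=(\theta-g)/\max\{r,|\theta-g|\}$. This field has norm at most 1. Its divergence is $d/r$ where $|\theta-g|<r$ and is non-negative elsewhere. □

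We call $\mathbb E|\nabla_\theta\ln p_{u,\theta}|^2$ the *information* in user $u$'s message.

## 4 One-Round Protocol

In this section, we describe a protocol with the following guarantee. The proofs are in Appendix A.1.

**Theorem 4.1.** *Suppose $B\ge2\Delta$ and $F\ge Cd\ln(B/\Delta)$ for a large enough $C$. There is a one-round $\Phi$-PLCDP protocol with error $O(\Delta E_1(\Phi))$ on every instance with $\omega(\mathbf I)\le\Delta$. There is also a two-round protocol with error $O(\Delta E_2(\Phi))$.*

All one-round messages have the same form. A *phase report* of $x$ with public frequency $\xi$ and budget $\rho$ is the complex number $Z=e^{i\langle\xi,x\rangle}+N_1+iN_2$, where $N_1,N_2\sim\mathcal N(0,2/\rho)$ are independent. It is $\rho$-zCDP.

**Lemma 4.2** (Localization). *If $\omega(\mathbf I)\le\Delta\le B$, one phase report per user, with budgets $\Phi$, yields a point within $7\Delta$ of every $x_u$, except with probability $(3B/\Delta)^de^{-F/96}$.*

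Let $\Lambda$ be the triangle wave of period 4 with $\Lambda(y)=y$ on $[-1,1]$. Its Fourier series says that $\Lambda(y)=\mathbb E\sin(\pi my/2)$, where $m\in\{1,-3,5,-7,\dots\}$ is drawn with probability $8/(\pi m)^2$.

A *probe* is a random pair of vectors $(v,w)$ with $\mathbb E[wv^\top]=\mathrm{Id}$ and $|w|$ constant. Each user is assigned independent draws of $(v,w)$ and $m$, and sends a phase report $Z$ with frequency $\pi mv/2$. The analyzer can later decode it at any center $c$:

$$Y=c+w\,\mathrm{Im}\big(Ze^{-i\pi m\langle v,c\rangle/2}\big).$$

For fixed $c$, this gives

$$\mathbb EY=c+\mathbb E\big[w\Lambda(\langle v,x-c\rangle)\big],\qquad\mathbb E|Y-c|^2\le|w|^2(1+2/\rho).\tag{4}$$

In particular, $\mathbb EY=x$ if $|\langle v,x-c\rangle|\le1$ always holds.

Let $r=7\Delta$ and let $\eta$ be uniform on the unit sphere. For $1\le k\le d$, the *level-$k$ probe* is

$$v=\frac{\sqrt{d/k}}{3r}\,\eta,\qquad w=3r\sqrt{dk}\,\eta.$$

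Higher levels wrap around less often but amplify the noise more.

**Lemma 4.3.** *If $|x-c|\le r$, the level-$k$ probe satisfies $|\mathbb EY-x|\le8r\,b(k)$.*

With levels $k_u$ attaining (1), the protocol is as follows.

1. Each user sends a localization report with budget $\Phi(u)/2$. If $k_u\ge1$, the same message includes a level-$k_u$ probe report with budget $\Phi(u)/2$.
2. The analyzer finds a center $c$ by Lemma 4.2 and decodes each probe report at $c$ to obtain $Y_u$. If $k_u=0$, it sets $Y_u=c$.
3. The analyzer outputs $\sum_uY_u$, projected onto the ball of radius $nB$.

## 5 Matching Lower Bound

The protocol above is optimal for each privacy specification covered by Theorem 4.1, once the domain is large enough.

**Theorem 5.1.** *Suppose $B\ge100d^{3/2}\Delta$ and $n\ge C$. For every one-round $\Phi$-PLCDP protocol, there is an instance with $\omega(\mathbf I)\le\Delta$ on which the $\ell_2$ error is $\Omega(\Delta E_1(\Phi))$ with probability at least $0.9$.*

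**Corollary 5.2.** *If $\Phi\equiv\rho$, $B\ge100d^{3/2}\Delta$, and $n\rho\ge Cd\ln(B/\Delta)$, then the optimal one-round error is of the order of $\Delta$ times (3).*

Since $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP [3], the lower bound also covers pure LDP.

The proof places the cluster at a random center $c$ and reveals $c$ to the analyzer. The loss is therefore due to the *users'* ignorance of $c$.

The intuition is as follows. If the data formed a Gaussian cloud of radius $\sqrt k$, each message would carry information $O(d\rho/k)$ about its mean. Such a cloud is too wide to be a legal instance. However, a *signed* combination of clouds of constant radius can smooth a randomizer equally well. We realize the signs by moving some clouds forward and others backward. The coefficients have total size $e^{O(k)}$, so this can move the mean only by $e^{-O(k)}$. These two effects match the two terms of (1).

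To state this precisely, let $\ell=B/\sqrt d$. Restrict each randomizer to the cube $[0,\ell)^d$ and extend it periodically to $\mathbb R^d$. This preserves its privacy.

**Lemma 5.3.** *There are absolute constants $C_0,R_0$ with the following property. For every real $k\in[1,d]$ and $0<a\le e^{-C_0k}/2$, there are distributions $(\mathcal D_\theta)_{\theta\in\mathbb R^d}$ such that $y\sim\mathcal D_\theta$ satisfies*

$$\mathbb Ey=a\theta,\qquad|y|\le R_0+|\theta|,\qquad\Pr[y\ne0]\le ae^{C_0k}.$$

*Moreover, let $c$ be uniform on the cube and $\theta\sim\mathcal N(0,\mathrm{Id}/d)$. For every periodic $\rho$-zCDP randomizer $\mathcal M$ with $\rho\le1$, the information in $\mathcal M(c+y)$ is at most $Ca^2d\rho/k$.*

We prove the lemma in Appendix A.3 and deduce the theorem in Appendix A.4.

**Remark.** The inputs in [18] are integer vectors. Theorem 5.1 also holds for these when $\Delta\ge C\sqrt d$. Take the hard instances for $\Delta/2$ and $B/2$, and round each coordinate randomly without bias. The diameter grows by at most $2\sqrt d$. The sum moves by $O(\sqrt{nd})$ in root mean square, which is a small fraction of the lower bound because $E_1\ge\sqrt n/2$.

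## 6 Clusters of Arbitrary Shape

Fix $d$ and an origin-symmetric convex body $K\subset\mathbb R^d$. An instance is *$K$-clustered* if $x_u-\bar x\in K$ for all $u$, where $\bar x=\mathrm{Sum}(\mathbf I)/n$. For a centered ellipsoid $\mathcal E$ with semi-axes $s_1,\dots,s_d$, define

$$\nu(K)=\max_{\mathcal E\subseteq K}\sum_js_j,\qquad\Gamma(K)=\min_{\mathcal E\supseteq K}\Big(\sum_js_j^2\Big)^{1/2}.$$

**Theorem 6.1.** *Consider a sequence of problems with $\rho_{\max}\to0$, $B\to\infty$, $F/\ln B\to\infty$, and $\rho_{\min}^2V\to\infty$. The optimal worst-case one-round error on $K$-clustered instances lies between*

$$(1-o(1))\,\nu(K)\sqrt V\qquad\text{and}\qquad(\sqrt2+o(1))\,\nu(K)\sqrt V.$$

*Two rounds achieve error $(\sqrt2+o(1))\,\Gamma(K)\sqrt V$.*

For $\Phi\equiv\rho$, the conditions say that $\rho\to0$, $B\to\infty$, and $n\rho/\ln B\to\infty$.

**Example 6.1.** The cube $[-1,1]^d$ has $\nu=\Gamma=d$. The unit ball has $\nu=d$ and $\Gamma=\sqrt d$. Strengthening the promise from the cube to the ball improves the two-round bound by $\sqrt d$. It improves the optimal one-round error by at most $\sqrt2$. □

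The one-round upper bound uses the best probe that never wraps around on $K$. The lower bound uses the fundamental solution of the wave equation. It has integral 1 and is supported in the unit ball, yet convolution with its gradient is an $L^2$ contraction in every dimension. The proof is in Appendix A.5.

## 7 Limitations and Future Directions

We have assumed $\Phi\le1$. For a general specification, Theorem 4.1 applies to $\min\{\Phi,1\}$. Theorem 5.1 applies to the users with $\Phi(u)\le1$, by placing all others at the revealed center. These bounds need not match, and the optimal use of very liberal users remains open.

Our lower bounds also hold when the diameter is unknown, but we do not determine the additional cost of adapting to it. Finally, our results concern accuracy. The analyzer in Lemma 4.2 searches a net of size exponential in $d$, and the constant in Theorem 5.1, unlike those in Theorem 6.1, is far from practical.

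## Appendix A: Proofs

### A.1 Proofs for Section 4

*Proof of Lemma 4.2.* Use independent frequencies $\xi_u\sim\mathcal N(0,\mathrm{Id}/(4\Delta)^2)$. Take a $\Delta$-net of the ball of radius $B$, of size at most $(3B/\Delta)^d$. Return the net point $y$ maximizing the score

$$\sum_u\Phi(u)\,\mathrm{Re}\big(Z_ue^{-i\langle\xi_u,y\rangle}\big).$$

The expected score is $\sum_u\Phi(u)\exp(-|x_u-y|^2/(32\Delta^2))$. Some net point is within $2\Delta$ of all inputs, and its expected score is at least $0.88F$. A point farther than $7\Delta$ from one input is farther than $6\Delta$ from all, and its expected score is at most $0.33F$.

Each score is sub-Gaussian with variance proxy $\sum_u\Phi(u)^2(1+2/\Phi(u))\le3F$. A deviation of $F/4$ in a given direction thus has probability at most $e^{-F/96}$. A union bound finishes the proof. □

*Proof of Lemma 4.3.* Let $y=\langle v,x-c\rangle$. If $k=d$, then $|y|\le1$ and there is no bias. Otherwise, the standard bounds $\mathbb E\eta_1^4\le3/d^2$ and $\Pr[|\eta_1|>s]\le2e^{-ds^2/2}$ give

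$$\mathbb Ey^4\le k^{-2},\qquad\Pr[|y|>1]\le2e^{-9k/2}.$$

The bias is $\mathbb E[w(\Lambda(y)-y)]$, and $|\Lambda(y)-y|\le2|y|\mathbf 1_{|y|>1}$. In any unit direction, $w$ has second moment $9r^2k$. By Hölder's inequality, the bias in that direction is at most

$$3r\sqrt k\cdot2k^{-1/2}\cdot(2e^{-9k/2})^{1/4}\le8re^{-k}.\qquad\square$$

*Proof of Theorem 4.1.* Privacy follows by composition. The center $c$ is independent of the probe reports, so condition on a successful $c$. By Lemma 4.3 and (4), the total bias is at most $8r\sum_ub(k_u)$ and the total variance is at most $45r^2d\sum_uk_u/\Phi(u)$. This gives error $O(\Delta E_1)$.

A failed localization adds at most

$$2nB(3B/\Delta)^{d/2}e^{-F/384}=O(\Delta n/\sqrt F).$$

This is absorbed because $E_1\ge E_2\ge n/(2\sqrt F)$. For the first inequality, take $T=\{u:k_u\ge1\}$. For the second, either $|\mathcal U\setminus T|\ge n/2$, or $\sum_{u\in T}1/\Phi(u)\ge n^2/(4F)$ by Cauchy–Schwarz.

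With two rounds, the analyzer announces $c$. Each user in the optimal set $T$ clips $x_u-c$ to norm $r$ and adds Gaussian noise with budget $\Phi(u)/2$. The other users are estimated by $c$, and the output is projected as before. On success, the bias is at most $r|\mathcal U\setminus T|$ and the variance is $4r^2d\sum_{u\in T}1/\Phi(u)$. □

### A.2 Setup for the lower bounds

Our hard distributions do not depend on the protocol, so we may fix the public coins and average over them at the end.

Consider one periodic $\rho$-zCDP randomizer with $\rho\le1$. Let $Q=\mathcal M(0)$, let $q(x,z)$ be the density of $\mathcal M(x)$ with respect to $Q$, and put $f=q-1$. For a scalar or vector function $G(c,z)$, let $\|G\|_p$ be the $L^p$ norm of $|G|$ when $c$ is uniform on the torus $\mathbb R^d/\ell\mathbb Z^d$ and $z\sim Q$ independently. These norms are invariant under translating $c$.

Applying zCDP in both directions gives, for every $x$,

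$$\mathbb E_Q\,q(x,z)^\alpha\le e^{\alpha(\alpha-1)\rho}\qquad(\alpha\ge1\text{ or }\alpha\le0).\tag{5}$$

Taking $\alpha=\pm\rho^{-1/2}$ shows $\mathbb E_Q\exp(|\ln q|/\sqrt\rho)\le2e^2$. Since $|f|\le|\ln q|(1+q)$, Cauchy–Schwarz gives

$$\big(\mathbb E_Q|f(x,z)|^8\big)^{1/8}\le C\sqrt\rho\quad\text{for every }x.\tag{6}$$

We also use the weighted norm $\|G\|_*=\|G/\sqrt q\|_2$. By (5) with $\alpha=-2$,

$$\|G\|_*\le C\|G\|_4.\tag{7}$$

### A.3 Proof of Lemma 5.3

Let $g_t$ be the density of $\mathcal N(0,t\,\mathrm{Id}/d)$, and set $\Psi(t)=\nabla g_t*f$, where convolution acts on $c$. Cauchy–Schwarz, applied to each directional derivative, gives $|\Psi(t)|^2\le(d/t)\,g_t*f^2$. Hence

$$\|\Psi(t)\|_8\le C\sqrt{d\rho/t}\qquad(t>0).\tag{8}$$

The Fourier multiplier of $f\mapsto\Psi(t)$ is $i\xi e^{-t|\xi|^2/(2d)}$. It extends $\Psi$ to a holomorphic $L^2$-valued function on $\mathrm{Re}\,t>0$, and Parseval's identity gives

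$$\|\Psi(t)\|_2\le C\sqrt{d\rho/\mathrm{Re}\,t}.\tag{9}$$

Under zCDP, $q$ need not be bounded below, so (9) does not directly bound the weighted norm. We address this by interpolating in complex time, an idea due to Stein [17].

**Lemma A.1.** *For $\mathrm{Re}\,t>0$, $\ \|\Psi(t)\|_*\le C\sqrt{d\rho/|t|}\,\exp(16|t|/\mathrm{Re}\,t)$.*

*Proof.* Put $H(t)=\sqrt{t/(d\rho)}\,\Psi(t)$ and fix $t_0$. By conjugation, assume $\varphi=\arg t_0\ge0$. Let $\kappa=1/\cos\varphi$ and $\varphi'=(\varphi+\pi/2)/2$. Then $\cos\varphi'\ge1/(2\kappa)$ and $1-\varphi/\varphi'\ge1/(\pi\kappa)$.

Let $\mathcal A$ be a set of pairs $(c,z)$ of probability $\epsilon$. By (9), $\|\mathbf 1_{\mathcal A}H\|_2\le C\sqrt\kappa$ throughout the sector $0\le\arg t\le\varphi'$. By (8) and Hölder's inequality, $\|\mathbf 1_{\mathcal A}H\|_2\le C\epsilon^{1/4}$ on the positive axis. The three-lines theorem in the variable $\ln t$ gives

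$$\|\mathbf 1_{\mathcal A}H(t_0)\|_2^2\le C\kappa\,\epsilon^{1/(7\kappa)}.$$

Take $\mathcal A_j=\{q\le e^{-j}\}$. By Markov's inequality and (5) with $\alpha=-14\kappa$, its probability satisfies $\epsilon^{1/(7\kappa)}\le e^{-2j+30\kappa}$. Since $1/q\le1+\sum_{j\ge0}e^{j+1}\mathbf 1_{\mathcal A_j}$, we obtain $\|H(t_0)\|_*^2\le C\kappa e^{30\kappa}\le Ce^{32\kappa}$. □

Next we construct the signed combination. Complex analysis has been used for a similar purpose in population recovery [15].

**Lemma A.2.** *For every real $k\ge1$, there are finitely many $t_j\in[1/6,1/2]$ and real $\beta_j$, with $\sum_j\beta_j=1$ and $\sum_j|\beta_j|\le e^{Ck}$, such that the following holds. If $\psi$ is holomorphic on $\mathrm{Re}\,t>0$ and $|\psi(t)|\le|t|^{-1/2}\exp(16|t|/\mathrm{Re}\,t)$, then*

$$\Big|\sum_j\beta_j\psi(t_j)\Big|\le C/\sqrt k.$$

*Proof.* Let $N=\lceil70k\rceil$ and $s_j=k(2+j/N)$ for $1\le j\le N$. Define

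$$\Pi(s)=\prod_j\frac{s-s_j}{s+s_j},\qquad\zeta_j=-\frac{2\Pi(1)}{(s_j^2-1)\Pi'(s_j)}.$$

We have $|\Pi|=1$ on the imaginary axis and $|\Pi(1)|\le e^{-2N/(3k+1)}\le e^{-35}$. Also,

$$|\Pi'(s_j)|\ge\frac{(j-1)!\,(N-j)!}{2s_j(6N)^{N-1}}\ge\frac{(12e)^{-N}}{2s_j},$$

so $\sum_j|\zeta_j|\le e^{Ck}$.

Let $G$ be bounded and holomorphic on $\mathrm{Re}\,s>0$. Integrate $2\Pi(1)G(s)/((s^2-1)\Pi(s))$ along vertical lines tending to the imaginary axis, closing the contour to the right. The residue theorem and $\frac1{2\pi}\int\frac{2\,dy}{1+y^2}=1$ give

$$\Big|G(1)-\sum_j\zeta_jG(s_j)\Big|\le e^{-35}\sup|G|.\tag{10}$$

Applied to $G(s)=e^{-34\sqrt s}$, this shows that $M:=\sum_j\zeta_je^{-34\sqrt{s_j}}\ge e^{-35}$. Now set

$$t(s)=\frac{k}{s+\sqrt s},\qquad t_j=t(s_j),\qquad\beta_j=\zeta_je^{-34\sqrt{s_j}}/M.$$

The stated conditions on $t_j$ and $\beta_j$ follow.

For $\mathrm{Re}\,s>0$, put $R=\mathrm{Re}\sqrt s\ge\sqrt{|s|/2}$. Then $|s+\sqrt s|\le2R^2+2R$ and $\mathrm{Re}(s+\sqrt s)\ge R$. It follows that

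$$\frac{|t(s)|}{\mathrm{Re}\,t(s)}\le2R+2,\qquad|t(s)|^{-1/2}\le\frac{e^R}{\sqrt k}.$$

Hence $G(s)=e^{-34\sqrt s}\psi(t(s))$ is bounded by $e^{32}/\sqrt k$. By (10), $|\sum_j\beta_j\psi(t_j)|\le2\sup|G|/M\le C/\sqrt k$. □

Let $U(c,z)$ be a bounded real vector field with $\|U\sqrt q\|_2\le1$. By Lemma A.1, the holomorphic function $\mathbb E[U\cdot\Psi(t)]/(C\sqrt{d\rho})$ satisfies the hypothesis of Lemma A.2. Taking the supremum over $U$ gives

$$\Big\|\sum_j\beta_j\Psi(t_j)\Big\|_*\le C\sqrt{d\rho/k}.\tag{11}$$

**The distributions.** Put $W=\sum_j|\beta_j|\in[1,e^{Ck}]$ and $\sigma=(Wk)^{-3}$. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and radial with $|\nabla\chi|\le2$, equal to 1 for $|y|\le R_0-1$ and to 0 for $|y|\ge R_0$. Let $\tilde g_j$ be $\chi g_{t_j}$ normalized to a probability density.

By a Chernoff bound, $g_{t_j}$ has mass $\epsilon\le2^{d/2}e^{-d(R_0-1)^2/2}$ outside radius $R_0-1$. Since $\int|\nabla g_t|^2/g_t=d^2/t$, the product rule and Cauchy–Schwarz give

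$$\int|\nabla\tilde g_j-\nabla g_{t_j}|\le Cd\sqrt\epsilon\le\frac1{Wk}.\tag{12}$$

The last inequality holds for a large absolute $R_0$, because $Wk\le e^{Cd}$.

Choose $C_0$ so that $W/\sigma\le e^{C_0k}$. Define $\mathcal D_\theta$ as follows. For each $j$, with probability $a|\beta_j|/\sigma$, let $y$ be $\operatorname{sgn}(\beta_j)\sigma\theta$ plus a sample from $\tilde g_j$. Otherwise let $y=0$, which happens with probability at least $1-ae^{C_0k}\ge1/2$. The mean is $a\sum_j\beta_j\theta=a\theta$, and $|y|\le R_0+|\theta|$.

**The information.** The density $p_\theta(c,z)$ of $\mathcal M(c+y)$ with respect to $Q$ satisfies $p_\theta\ge q(c,z)/2$ and

$$\nabla_\theta p_\theta(c,z)=a\sum_j\beta_j\,(\nabla\tilde g_j*f)\big(c+\operatorname{sgn}(\beta_j)\sigma\theta,\ z\big).\tag{13}$$

From here on, the norms also average over $\theta$. The information is then at most $2\|\nabla_\theta p_\theta\|_*^2$. We compare the sum in (13) with that in (11) in two steps.

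First, replace $\tilde g_j$ by $g_{t_j}$. By (6) and (12), this changes the sum by at most $C\sqrt\rho/k$ in $L^4$.

Second, remove the shifts. Let $D_j$ be the difference between $\Psi(t_j)$ evaluated at $c\pm\sigma\theta$ and at $c$. By (8), $\|D_j\|_8\le C\sqrt{d\rho}$. Since $\mathbb E|e^{i\sigma\langle\xi,\theta\rangle}-1|^2\le\sigma^2|\xi|^2/d$, Parseval's identity gives

$$\|D_j\|_2^2\le\sup_\xi\frac{\sigma^2|\xi|^4}{d}e^{-|\xi|^2/(6d)}\,\|f\|_2^2\le C\sigma^2d\rho.$$

Therefore $\|D_j\|_4\le\|D_j\|_2^{1/3}\|D_j\|_8^{2/3}\le C\sqrt{d\rho}/(Wk)$. Removing all shifts changes the sum by at most $C\sqrt{d\rho}/k$ in $L^4$.

By (7) and (11), $\|\nabla_\theta p_\theta\|_*\le Ca\sqrt{d\rho/k}$. This proves Lemma 5.3. □

### A.4 Proofs of Theorem 5.1 and Corollary 5.2

Rescale so that $\Delta=2(R_0+10)$. Let $C_1\ge C_0+1$ be an integer constant, fixed below. For $\lambda>0$, define

$$a_u=\max_{k\in[1,d]}\min\Big\{\frac{\lambda k}{\Phi(u)},\ e^{-C_1k}\Big\},\qquad A=\sum_ua_u,$$

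and let $k_u^*$ attain the maximum. The product $\lambda A$ is continuous in $\lambda$ and runs from 0 to $\infty$, so choose $\lambda$ with $\lambda A=d$.

We note that $A\ge\sqrt n$. Indeed, $a_u\ge\min\{\lambda,e^{-C_1}\}$. If $\lambda\le e^{-C_1}$, then $A^2\ge n\lambda A\ge n$. Otherwise $A\ge ne^{-C_1}\ge\sqrt n$ for $n\ge e^{2C_1}$.

**The error is $\Omega(A)$.** Draw $c$ and $\theta$ as in Lemma 5.3. Given these, draw independent $y_u$ from the families with parameters $(k_u^*,a_u)$, and run the periodic protocol on $x_u=c+y_u$. The prior contributes $d^2$ to $J$, so

$$J\le d^2+Cd\sum_u\frac{a_u^2\Phi(u)}{k_u^*}\le d^2+Cd\lambda A\le Cd^2.$$

This constant does not depend on $C_1$. Let $\widehat{\mathrm{Sum}}$ be the output. For a small absolute $r_0>0$, each of the following holds with probability at least $0.99$.

1. $|\widehat{\mathrm{Sum}}-nc-A\theta|\ge r_0A$. This is Lemma 3.2(b).
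2. $|\theta|\le10$, and hence all $|y_u|\le\Delta/2$. This is Markov's inequality.
3. The point $c$ is farther than $\Delta/2$ from the boundary of the cube. The failure probability is at most $d\Delta/\ell\le0.01$.
4. $|\sum_uy_u-A\theta|\le r_0A/2$. The second moment is at most $ne^{C_0-C_1}(R_0+1)^2$ and $A^2\ge n$, so it suffices to fix $C_1$ large enough.

When all four hold, the instance lies in the cube, has diameter at most $\Delta$, and the error is at least $r_0A/2$. Hence some legal instance has this error with probability at least $0.96$.

**Comparison with $E_1$.** Let $j_u$ be the least $j\in\{1,\dots,d\}$ with $\lambda j/\Phi(u)>e^{-C_1j}$. We choose levels in (1) as follows.

- If $j_u=1$, then $a_u\ge e^{-C_1}$. Take $k_u=0$.
- If $j_u\ge2$, then $a_u\ge\lambda(j_u-1)/\Phi(u)\ge\lambda j_u/(2\Phi(u))>e^{-C_1j_u}/2$. Take $k_u=\min\{d,C_1j_u\}$.
- If no such $j$ exists, then $a_u\ge\lambda d/\Phi(u)$. Take $k_u=d$.

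In every case, $b(k_u)\le Ca_u$ and $k_u/\Phi(u)\le Ca_u/\lambda$. Thus $E_1\le CA+C\sqrt{dA/\lambda}=O(A)$, which proves Theorem 5.1. □

*Proof of Corollary 5.2.* It remains to verify (3). Let $L=\min\{d,\ln(n\rho/d)\}$. Choosing $k_u=\lceil L\rceil$ gives $E_1=O(\sqrt{ndL/\rho})$. Conversely, if at least half of the levels are at least $L/4$, the second term of (1) is at least $\sqrt{ndL/(8\rho)}$. Otherwise the first term is at least $\frac n2(n\rho/d)^{-1/4}\ge\frac12\sqrt{ndL/\rho}$. □

### A.5 Proof of Theorem 6.1

Fix a small $\delta>0$. In this subsection, implied constants may depend on $d$, $K$, and $\delta$. The hypotheses give $n\to\infty$, $n\le\rho_{\max}V=o(V)$, and $V/n^2\le1/(\rho_{\min}^2V)\to0$.

**Upper bounds.** Let $K^\circ$ be the polar of $K$, and consider the symmetric convex body of matrices

$$\mathcal C=\operatorname{conv}\{wv^\top:|w|=1,\ v\in K^\circ\}.$$

Its polar consists of the matrices $S$ such that $S^\top$ maps the unit ball into $K$. The trace of a matrix is at most the sum of its singular values, with equality when it is positive semidefinite. So the largest trace in this polar is $\nu(K)$. By the bipolar theorem, $\mathrm{Id}\in\nu(K)\,\mathcal C$. After rescaling, we obtain a probe with $v\in K^\circ/(1+\delta)$ and $|w|=(1+\delta)\nu(K)$.

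Set $\Delta=\operatorname{diam}K$. Each user sends three reports at once: a localization report with budget $\delta\Phi(u)$, a level-$d$ report with budget $\delta\Phi(u)$, and a report for the new probe with budget $(1-2\delta)\Phi(u)$. The analyzer decodes the level-$d$ reports at the localized center and averages them to obtain $c_1$. It decodes the third reports at $c_1$, sums them, and projects onto the ball of radius $nB$.

Since $F/\ln B\to\infty$, a failed localization contributes $n^2e^{-\Omega(F)}=o(n^2/F)=o(V)$ to the mean squared error. Condition on success. Then $n(c_1-\bar x)$ is a sum of independent centered vectors with fourth moments $O(\Phi(u)^{-2})$, so

$$\mathbb E|c_1-\bar x|^4=O(V^2/n^4).$$

Given $c_1$, (4) bounds the variance of the final sum by

$$(1+\delta)^2\nu(K)^2\Big(n+\frac{2V}{1-2\delta}\Big).$$

If $c_1-\bar x\in\delta K$, then every $x_u-c_1$ lies in $(1+\delta)K$, and there is no bias. Otherwise $|c_1-\bar x|$ is bounded below by a positive constant, and the bias is at most $n(|c_1-\bar x|+|w|)=O(n|c_1-\bar x|^2)$. The expected squared bias is therefore $O(V^2/n^2)=o(V)$. Letting $\delta\to0$ gives the one-round bound.

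For two rounds, announce $c_1$ and replace the third report. Let $\mathcal E$ attain $\Gamma(K)$, and write it as the image of the unit ball under a matrix $S$. Each user projects $x_u-c_1$ onto $(1+\delta)\mathcal E$ and adds Gaussian noise with covariance $2(1+\delta)^2SS^\top/((1-2\delta)\Phi(u))$. The bias is bounded in the same way, and $\operatorname{tr}SS^\top=\Gamma(K)^2$.

**Lower bound.** By finite propagation speed for the wave equation (equivalently, by the Paley–Wiener–Schwartz theorem), $\sin|\xi|/|\xi|$ is the Fourier transform of a real distribution supported in the closed unit ball. Convolve it with a smooth probability density supported in the ball of radius $\delta/2$. The result is a smooth function $h$, supported inside the ball of radius $1+\delta$, with

$$\int h=1,\qquad|\xi|\,|\hat h(\xi)|\le1\quad\text{for all }\xi.\tag{14}$$

Let $\mu$ be the uniform density on the ball of radius $1+\delta$. Take a positive semidefinite matrix whose ellipsoid attains $\nu(K)$, and let $S$ be $1-2\delta$ times this matrix. Fix $\tau>0$ and a smooth, compactly supported prior $\pi$ for $\theta$ with $J_0=\mathbb E|\nabla\ln\pi|^2<\infty$. Set

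$$a_u=\frac{\tau}{\Phi(u)\sqrt V},\qquad\text{so that}\qquad\sum_ua_u=\tau\sqrt V,\quad\sum_ua_u^2\Phi(u)=\tau^2,\quad\max_ua_u\to0.$$

Eventually $\mu-a_u\langle\theta,\nabla h\rangle$ is a probability density, and its mean is $a_u\theta$. Draw $y_u$ from it, independently given $\theta$, and put $x_u=c+Sy_u\in c+(1-\delta)K$.

We first bound the information when $c$ is uniform on the torus. Fix a user and write $\rho=\Phi(u)$. The message density has gradient $\nabla_\theta p_\theta=-a_uG$, where

$$G(c,z)=\int f(c+Sy,z)\nabla h(y)\,dy.$$

By (6), $\|G\|_4=O(\sqrt\rho)$. By (14), the Fourier multiplier of $f\mapsto G$ has norm at most 1, and it vanishes at frequency zero. So, with $c'$ an independent copy of $c$,

$$\|G\|_2^2\le\tfrac12\,\mathbb E\big(q(c,z)-q(c',z)\big)^2.\tag{15}$$

Let $p$ be any mixture of the densities $q(x,\cdot)$. Jensen's inequality and (5) give $\mathbb E_Qp^{-1}\ge1$ and $\mathbb E_Qp^{-2}\le e^{6\rho}$. Hence $\mathbb E_Q(1/p-1)^2=O(\rho)$. By Cauchy–Schwarz, if a function has $L^4$ norm $O(\sqrt\rho)$, then weighting its second moment by $1/p$ changes that moment by $O(\rho^{3/2})$.

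We use this twice. First, weighting the expectation in (15) by $1/q(c',z)$ turns it into an average $\chi^2$-divergence, which is at most $e^{2\rho}-1$ by zCDP. Thus $\|G\|_2^2\le\rho+O(\rho^{3/2})$. Second, weighting by $1/p_\theta$ shows that the information is

$$a_u^2\,\mathbb E\big[|G|^2/p_\theta\big]\le a_u^2\big(\rho+O(\rho^{3/2})\big).$$

Now condition on $c+K$ lying in the cube. This event has probability $1-o(1)$, so $J\le J_0+(1+o(1))\tau^2$.

The true sum differs from $nc+\tau\sqrt V\,S\theta$ by $O(\sqrt n)=o(\sqrt V)$ in root mean square. By Lemma 3.2(a), every estimate of the sum, even one that uses $c$, has error at least

$$\left(\frac{\tau\,(1-2\delta)\,\nu(K)}{\sqrt{J_0+\tau^2}}-o(1)\right)\sqrt V.\tag{16}$$

Apply (16) to the protocol's output projected onto $n(c+K)$. The projection does not increase the error, and it caps the error at $O(n)$. The instance is $K$-clustered whenever $\bar x-c\in\delta K$, which fails with probability $e^{-\Omega(n)}$ by Hoeffding's inequality. The other instances therefore contribute $o(1)$, so (16) also bounds the worst-case error on $K$-clustered instances. Letting $\tau\to\infty$ and $\delta\to0$ completes the proof. □
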